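# A Deterministic 0.448-Approximation for Submodular Maximization over a Matroid with Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a non-negative, not necessarily monotone, submodular function over a matroid with $n$ elements. The best deterministic ratio in the literature is $0.401$, and it takes polynomially many oracle queries. With nearly linearly many queries, the best ratio is $1/4-\epsilon$. We give a deterministic algorithm with ratio $0.448$ that makes $\mathcal O(n)$ value and independence queries, whatever the rank. This query bound is optimal up to a constant factor. The algorithm learns a fractional solution on a small core of elements, handles the other elements greedily, and rounds the result with a new deterministic procedure that also makes linearly many queries.

## 1 Introduction

Submodular functions model diminishing returns in problems such as summarization, sensor placement and influence maximization. Matroids model many of the constraints in these problems. On large ground sets, the number of oracle queries matters as much as the approximation ratio.

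For a non-monotone objective and a matroid of rank $r$, Han, Cao, Cui and Wu [18] obtained a deterministic ratio of $1/4$ with $\mathcal O(nr)$ queries, and $1/4-\epsilon$ with nearly linearly many. The deterministic ratio has since risen to $0.283$ [21], $0.305$ [14], $1/e$ [7], $0.385$ [12] and $0.401$ [13], up to arbitrarily small losses. None of these later algorithms is nearly linear for general matroids. To our knowledge, $1/4-\epsilon$ is still the best published ratio in that regime.

In this paper we improve the ratio and the query bound together. Our main result, Theorem 3, is a deterministic $(0.4487-\epsilon)$-approximation with $\mathcal O_\epsilon(n)$ queries. Table 1 compares it with earlier work.

**Table 1: Non-monotone submodular maximization over a general matroid**

| Algorithm | Ratio | Queries | Type |
|---|---|---|---|
| Han et al. [18] | $1/4$ | $\mathcal O(nr)$ | Deterministic |
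| Han et al. [18] | $1/4-\epsilon$ | $\mathcal O(\frac n\epsilon\log\frac r\epsilon)$ | Deterministic |
| Buchbinder and Feldman [7] | $1/e-\epsilon$ | $\tilde{\mathcal O}_\epsilon(n^5)$ | Deterministic |
| Chen et al. [13] | $0.401$ | $\mathrm{poly}(n)$ | Deterministic |
| Aggarwal and Lu [2] | $4/9-\epsilon$ | $\mathrm{poly}(n)$ | Randomized |
| Aggarwal and Du [1], with rounding | $2\sqrt3-3-\epsilon$ | $\mathrm{poly}(n)$ | Randomized |
| **SeededCoreGreedy (Alg. 5)** | $\mathbf{0.448}$ | $\mathcal O(n)$ | **Deterministic** |

We start from an inequality of Aggarwal and Lu [2], which reduces a $4/9$-approximation to online linear optimization. We add three things.

- **A better ratio.** We precede their double greedy pass with a short continuous greedy pass on an auxiliary function. This function retains terms that their analysis discards.
- **Constantly many passes.** The online learner works only on a core of bounded total weight. Other elements are chosen greedily, and prices coordinate the two parts.
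- **No sampling.** Every random set is a union of constantly many blocks, so expectations can be computed exactly. We round such a set by exchanges between two blocks at a time.

The result has two limitations. The ratio is below the $2\sqrt3-3\approx0.464$ available to randomized algorithms with polynomially many queries. Also, the constant hidden in $\mathcal O(n)$ is enormous, so the contribution is theoretical and we report no experiments.

### 1.1 Related Work

Randomized algorithms reached $1/e$ with measured continuous greedy [16], then $0.401$ [6], and recently the ratios of [1, 2]. The preprint [24] addresses the optimal threshold itself. Polynomially many queries cannot beat $8/17$ [15], or even a constant close to $0.4704$ [2].

For monotone objectives, Terao [22] obtains $1-1/e-\epsilon$ deterministically with nearly linearly many queries. For general objectives, Balkanski et al. [4] obtain a small constant ratio with linearly many value queries.

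We borrow several further ideas.

- Growing disjoint sets by one greedy rule comes from [8, 18].
- Activating those sets independently, so that expectations are computable, comes from [7].
- Double greedy is from [9], and lazily decreasing thresholds follow [3].
- Our growing core resembles the growing pool of Barbosa et al. [5].
- Contracting a small greedy solution to bound marginal gains appears in [7, 10]. Our one-pass implementation is in the spirit of [4].
- Our rounding merges independent sets, as swap rounding does [11]. The deterministic rounding of [7] uses $\tilde{\mathcal O}(n^5)$ queries.

## 2 Preliminaries

Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, and let $(\mathcal N,\mathcal I)$ be a matroid with $|\mathcal N|=n$. Put $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$. A query returns $f(S)$ or decides whether $S\in\mathcal I$, for any $S\subseteq\mathcal N$.

We write $f(X\mid Y)=f(X\cup Y)-f(Y)$ and $a^+=\max\{a,0\}$. For a vector $u$, we write $u(S)=\sum_{e\in S}u_e$. Parts of a partition may be empty.

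Define
$$w_e=f(e\mid\emptyset)^+,\qquad W=f(\emptyset)+\max_{I\in\mathcal I}w(I).$$
Every marginal gain of $e$ is at most $w_e$. The matroid greedy algorithm computes $W$ with $\mathcal O(n)$ queries. An instance is *normalized* if $W=1$ and all $w_e>0$. Deleting the elements with $w_e=0$ preserves $\mathrm{OPT}$, so any instance with $W>0$ can be normalized by deletion and scaling.

We use three standard facts.

**Lemma 1** ([20]). *Let $h$ be non-negative and submodular. Suppose a random set $S$ misses each element of $O$ with probability at most $p$, and contains each other element with probability at most $p'$. Then $\mathbb E\,h(S)\ge(1-p-p')h(O)$.*

Indeed, $\mathbb E\,h(S)$ is at least the Lovász extension $\int_0^1h(\{e:\Pr[e\in S]>t\})\,dt$. The integrand equals $h(O)$ for $p'<t<1-p$.

**Lemma 2** ([17]). *Let $I,J\in\mathcal I$. For every partition $P_1,\dots,P_m$ of $I\setminus J$, there is a partition $Q_1,\dots,Q_m$ of $J\setminus I$ such that every $(I\setminus P_j)\cup Q_j$ is independent. Likewise, for every partition $(Q_j)$ of $J\setminus I$ there is such a partition $(P_j)$.*

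For two disjoint bases covering the ground set, these are the Greene–Magnanti exchange theorem for the matroid and for its dual. To reach that case, pad $I$ and $J$ to equal size with free elements, truncate, contract $I\cap J$, and delete everything outside $I\cup J$.

**Lemma 3** (online gradient ascent [23]). *Let $u_1,\dots,u_m\in[-1,1]$. Put $\zeta_1=0$ and $\zeta_{i+1}=\mathrm{clip}(\zeta_i+u_i/\sqrt m)$, where $\mathrm{clip}$ projects onto $[0,1]$. Then $\sum_iu_i(\zeta-\zeta_i)\le\sqrt m$ for every $\zeta\in[0,1]$.*

This follows by summing $(\zeta_{i+1}-\zeta)^2\le(\zeta_i-\zeta)^2-2u_i(\zeta-\zeta_i)/\sqrt m+1/m$.

## 3 The BlockRound Algorithm

In this section and the next, the instance is normalized and $0<\eta\le1/2$. Our algorithms store distributions of the following kind. They never sample from them.

**Definition 1.** A random set $Z$ with an explicitly known distribution is *$m$-simple* if:

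1. it is a non-increasing function, under inclusion, of finitely many independent uniform variables;
2. it is always a union of classes of a known partition of $\mathcal N$ into $m$ classes.

For such a partition, let $j(e)$ be the class of $e$, and let $\sigma_1,\dots,\sigma_m$ be independent and uniform on $[0,1)$. For $x\in[0,1]^{\mathcal N}$, define
$$\Phi(x)=\mathbb E\,f(\{e:\sigma_{j(e)}<x_e\}).$$

We can compute $\mathbb E f(Z\cup S)$ with $2^m$ queries. If $\ell x$ is integral, we can compute $\Phi(x)$ with $\ell^m$ queries. The next lemma lists the properties of $\Phi$ that we need. Omitted proofs are in Appendix A.

**Lemma 4.** *Let $Z$ be $m$-simple, and put $z_e=\Pr[e\in Z]$.*

1. *$\Phi(z)\ge\mathbb Ef(Z)$.*
2. *If $x\le x'$, then $\Phi(x')\le\Phi(x)+\langle w,x'-x\rangle$. In particular, $0\le\Phi\le1$ on averages of independent sets.*
3. *Suppose $\ell x$ is integral and $x$ has $s$ fractional coordinates. With $\mathcal O_{m,\ell}(s)$ queries we can find a vector $\psi$ on these coordinates such that*
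$$\Phi(x+\Delta)\ge\Phi(x)+\langle\psi,\Delta\rangle .$$
*This holds whenever $x+\Delta\in[0,1]^{\mathcal N}$, $\Delta$ is supported on the fractional coordinates, its positive entries lie in one class, and its negative entries lie in one class.*

BlockRound receives $Z$ and independent sets $B_1,\dots,B_\ell$. Put
$$\bar b=\frac1\ell\sum_k\mathbf 1_{B_k},\qquad x^0_e=\min\{\lfloor\ell z_e\rfloor/\ell,\ \bar b_e\}.$$
The algorithm repeatedly increases $\Phi(x)+\gamma\|x\|_2^2$, where $x$ is the average of the current sets. The quadratic term guarantees progress until the sets coincide.

**Algorithm 1: BlockRound$(Z,B_1,\dots,B_\ell,\eta)$**

1. Delete elements from the $B_k$ until their average $x$ equals $x^0$.
2. For stages $i=0,1,\dots$, until $x$ is integral, put $n_i=n/2^i$, $\eta_i=\frac\eta4(\frac34)^i$ and $\gamma=\eta_i/n_i$. While $x$ has more than $n_i/2$ fractional coordinates:
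   - Compute $\psi$. Choose $I,J$ among the $B_k$ to maximize $|I\triangle J|$, named so that $\langle\psi+2\gamma x,\mathbf 1_J-\mathbf 1_I\rangle\ge0$.
   - Put $c_e=\psi_e+2\gamma x_e+\gamma/\ell$ on $J\setminus I$, $c_e=\psi_e+2\gamma x_e-\gamma/\ell$ on $I\setminus J$, and $c_e=0$ elsewhere.
   - Consider independent sets $I'$ with $I\cap J\subseteq I'\subseteq I\cup J$ for which $I\setminus I'$ lies in one class and $I'\setminus I$ lies in one class. Replace $I$ by one that maximizes $c(I')$, and update $x$.
3. Return $B_1$.

**Theorem 1.** *BlockRound makes $\mathcal O_{m,\ell,\eta}(n)$ queries and returns $S\in\mathcal I$ with*
$$f(S)\ge\mathbb Ef(Z)-\langle w,z-x^0\rangle-\eta.$$

**Proof.** Consider an iteration of stage $i$. Every fractional element lies in some $B_1\triangle B_k$. Hence $|I\triangle J|\ge n_i/(2\ell)$, and
$$c(J)-c(I)\ge\gamma|I\triangle J|/\ell\ge\eta_i/(2\ell^2).$$

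Apply Lemma 2 to the partition of $J\setminus I$ by classes. The gains of the $m$ resulting exchanges sum to $c(J)-c(I)$. So one exchange gives a set $J'$ with at least a $1/m$ share of that gain. Now apply Lemma 2 to $I$ and $J'$, partitioning $I\setminus J'$ by classes. This yields an admissible $I'$ with
$$c(I')-c(I)\ge\eta_i/(2\ell^2m^2).$$

By Lemma 4(3) and expansion of the square, the replacement increases $\Phi(x)+\gamma\|x\|_2^2$ by at least $(c(I')-c(I))/\ell$.

Integral coordinates never change, and at most $n_i$ coordinates are fractional when the stage starts. So $\gamma\|x\|_2^2$ grows by at most $\eta_i$ during the stage. It follows that $\Phi$ falls by at most $\eta_i$. Since $0\le\Phi\le1$, it also follows that the stage has at most $4\ell^3m^2/\eta_i$ iterations.

The best $I'$ is found by running the matroid greedy algorithm, for each pair of classes, in a minor on a subset of $I\triangle J$. An iteration therefore costs $\mathcal O_{m,\ell}(n_i)$ queries. Finally, $\sum_in_i/\eta_i=\mathcal O(n/\eta)$ and $\sum_i\eta_i\le\eta$. Parts 1 and 2 of Lemma 4 complete the proof. ∎

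## 4 The CoreGreedy Algorithm

CoreGreedy works in *phases*. Each phase has a *core* $U\subseteq\mathcal N$ and a number $D\ge1$ with
$$f(\emptyset)+w(U)+w(I)\le D\qquad\text{for all }I\in\mathcal I.\tag{1}$$
The parameters of the phase are
$$C=\lceil D/\eta\rceil,\qquad q=C^4,\qquad \ell=9q^3,\qquad \ell_0=\ell/9.$$
We also fix $\lambda=9/8$ and $\alpha=0.4487$. In this section and its deferred proofs, inner products range over $U$ only, and $\mathcal O(\eta)$ hides an absolute constant.

A phase has $q$ *rounds*. Each round starts from a vector $\theta\in\{0,1/q,\dots,1\}^U$, which is the learner's estimate of the optimum on the core.

**Definition 2.** Let
$$\Lambda(s)=\frac1{1+\lambda+s(1-s)/\lambda},\qquad M_u=\{e\in U:\Lambda(\theta_e)<u\},$$
$$\hat f(S)=\int_0^{\Lambda(0)}f(S\cup M_u)\,du.$$
Put $\omega_k=\lambda(1-1/\ell)^{\ell_0-k}$ for $1\le k\le\ell_0$, and $\omega_k=\lambda$ for $\ell_0<k\le\ell$.

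The function $\hat f$ is non-negative and submodular, and its marginal gains are at most $w_e$. One evaluation takes $\mathcal O(q)$ queries.

A round first builds random sets $\emptyset=R_0\subseteq\dots\subseteq R_\ell$. Step $k$ selects an independent set $B_k$, in which a core element competes through a price $y_e\ge0$ and any other element competes through its marginal gain. The non-core elements of $B_k$ join the random set with probability $1/\ell$. During the first $\ell_0$ steps, core elements may also join it, each with probability $\theta_e/\ell$.

**Algorithm 2: Grow$(k,y)$**

1. Put $h(S)=\mathbb E\hat f(R_{k-1}\cup S)$, $B_k=A_1=\dots=A_q=\emptyset$ and $p=0$.
2. Form a pool. It contains each $e\in U$ with key $\kappa_e=y_e$, and each $e\notin U\cup B_1\cup\dots\cup B_{k-1}$ with key $\kappa_e=w_e$.
3. While the pool is non-empty, remove an element $e$ of largest key.
   - If $B_k+e\notin\mathcal I$, discard $e$.
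   - Otherwise, if $e\in U$, add it to $B_k$.
   - Otherwise, choose $j$ maximizing $h(e\mid A_j)$. If this gain is at least $\kappa_e-w_e/q$, record it as $p_e$ and add $e$ to both $A_j$ and $B_k$. If not, decrease $\kappa_e$ by $w_e/q$, and return $e$ to the pool unless $\kappa_e=0$.
4. If $k\le\ell_0$, scan $U$ by non-increasing $\theta_e$. For each $e$, choose $j$ maximizing $h(e\mid A_j)$. If this gain is positive, record it as $p_e$ and add $e$ to $A_j$.
5. Let $\tau_1,\dots,\tau_q$ be new independent uniform variables on $[0,1)$. Reading $\theta_e$ as $1$ for $e\notin U$, put
$$R_k=R_{k-1}\cup\bigcup_j\{e\in A_j:\ell\tau_j<\theta_e\}.$$
6. Return $R_k$, $B_k$ and the restriction $p^k$ of $p$ to $U$.

The round then makes a double greedy pass over the core, with the order and probabilities of [2]. Each element uses one of only $q$ shared random variables, chosen to be almost uncorrelated with its marginal gains.

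**Algorithm 3: Finish**

1. Put $h(S)=\mathbb Ef(R_\ell\cup S)$ and $V=U$. Scan $U$ once, deleting $e$ from $V$ if $h(e\mid V-e)<-Cw_e$.
2. Put $\hat h(S)=\int_0^{\Lambda(0)}h(S\cup(M_u\cap V))\,du$. List $V$ as $e_1,e_2,\dots$ by non-increasing $\Lambda(\theta_e)$.
3. Put $X_0=\emptyset$, $Y_0=V$ and $v'=0$. Let $\tau'_1,\dots,\tau'_q$ be new independent uniform variables on $[0,1)$.
4. For $i=1,\dots,|V|$, put $e=e_i$ and $\pi_e=\theta_e/(\lambda+\theta_e)$, and do the following.
   - Define the random variables $a_i=\hat h(e\mid X_{i-1})$ and $b_i=\hat h(e\mid Y_{i-1}-e)$.
   - Among the $q$ indicators $\mathbf 1[\tau'_j<\pi_e]$, choose $\chi_i$ to minimize $\mathrm{Cov}(\chi_i,a_i)^2+\mathrm{Cov}(\chi_i,b_i)^2$.
   - Let $(X_i,Y_i)$ be $(X_{i-1}+e,Y_{i-1})$ if $\chi_i=1$, and $(X_{i-1},Y_{i-1}-e)$ otherwise.
   - Put $v'_e=(1-\pi_e)\mathbb Ea_i+\pi_e\mathbb Eb_i$.
5. Return $Z=R_\ell\cup X_{|V|}$ and $v'$.

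Both $\theta$ and the prices are updated by the rule of Lemma 3.

**Algorithm 4: CoreGreedy$(\eta)$**

Start with $U=\emptyset$ and $D=1$. Run $\lceil1/\eta\rceil$ phases as follows, and return the best set $S$ found.

1. Put $\tilde\theta=0\in\mathbb R^U$.
2. Repeat for $q$ rounds:
   - Put $\theta_e=\lfloor q\tilde\theta_e\rfloor/q$ and $\zeta_e=0$ for $e\in U$.
   - For $k=1,\dots,\ell$: put $y^k_e=w_e\zeta_e/\omega_k$, call Grow$(k,y^k)$, and update $\zeta_e\gets\mathrm{clip}\big(\zeta_e+(\theta_e-\mathbf 1_{B_k}(e))/\sqrt\ell\big)$.
   - Call Finish, and compute $S=\text{BlockRound}(Z,B_1,\dots,B_\ell,\eta)$ on copies of the $B_k$.
   - Put $v=v'+\frac1\ell\sum_k\omega_k(p^k-y^k)$, and update $\tilde\theta_e\gets\mathrm{clip}\big(\tilde\theta_e+v_e/(2Cw_e\sqrt q)\big)$.
3. Add all $q\ell$ sets $B_k$ of this phase to $U$, and increase $D$ by $q\ell$.

The last step preserves (1).

For the analysis, fix a round and write $g_k=\mathbb E\hat f(R_k)$. In Lemmas 5–8, $O$ is any independent set such that $O\cap B_k\subseteq U$ for every step $k$ of this round. The first two lemmas bound the progress of Grow and Finish.

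**Lemma 5.** *Put $O_k=O$ for $k\le\ell_0$ and $O_k=O\setminus U$ for $k>\ell_0$. Put*
$$\xi_k=\langle p^k,\mathbf 1_O-\theta\rangle+\langle y^k,\mathbf 1_{B_k}-\mathbf 1_O\rangle.$$
*Then $0\le p^k_e\le w_e$, and*
$$\ell(g_k-g_{k-1})\ge\mathbb E\hat f(O_k\mid R_{k-1})-\xi_k-\mathcal O(\eta).$$

**Lemma 6.** *We have $|v'_e|\le Cw_e$, and*
$$\mathbb Ef(Z)\ge\mathbb E\hat f((O\cap U)\cup R_\ell)+\lambda g_\ell-\langle v',\mathbf 1_O-\theta\rangle-\mathcal O(\eta).$$

The next lemma is the source of the constant $\alpha$.

**Lemma 7.**
$$\mathbb E\hat f(O\cup R_\ell)+\frac1\ell\sum_{k\le\ell_0}\omega_k\,\mathbb E\hat f(O\cup R_{k-1})\ge\alpha f(O)-\mathcal O(\eta).$$

Together, these lemmas show that a round either finds a good solution or gives the learner a direction toward $O$.

**Lemma 8.** *We have $|v_e|\le2Cw_e$. The set $S$ found in the round satisfies*
$$f(S)\ge\alpha f(O)-\langle v,\mathbf 1_O-\theta\rangle-\mathcal O(\eta).$$

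**Proof.** The bound on $v$ follows from $|\omega_k(p^k_e-y^k_e)|\le\lambda w_e$ and $C\ge2$.

For $k\le\ell_0$, Lemma 5 reads
$$g_k\ge(1-1/\ell)g_{k-1}+\tfrac1\ell\big(\mathbb E\hat f(O\cup R_{k-1})-\xi_k-\mathcal O(\eta)\big).$$
Unrolling this and using $g_0\ge0$ gives
$$\lambda g_{\ell_0}\ge\frac1\ell\sum_{k\le\ell_0}\omega_k\big(\mathbb E\hat f(O\cup R_{k-1})-\xi_k\big)-\mathcal O(\eta).\tag{2}$$

The set $O\setminus U$ is disjoint from $R_\ell$. So for $k>\ell_0$, submodularity gives $\hat f(O_k\mid R_{k-1})\ge\hat f(O\setminus U\mid(O\cap U)\cup R_\ell)$. Since $\lambda(\ell-\ell_0)/\ell=1$, summing Lemma 5 over these steps gives
$$\lambda(g_\ell-g_{\ell_0})\ge\mathbb E\hat f(O\cup R_\ell)-\mathbb E\hat f((O\cap U)\cup R_\ell)-\frac1\ell\sum_{k>\ell_0}\omega_k\xi_k-\mathcal O(\eta).\tag{3}$$

Note that $\xi_k=\langle p^k-y^k,\mathbf 1_O-\theta\rangle-\langle y^k,\theta-\mathbf 1_{B_k}\rangle$. Combining (2), (3) and Lemmas 6 and 7 therefore yields
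$$\mathbb Ef(Z)\ge\alpha f(O)-\langle v,\mathbf 1_O-\theta\rangle+\fr1\ell\sum_k\langle\omega_ky^k,\theta-\mathbf 1_{B_k}\rangle-\mathcal O(\eta).\tag{4}$$

Apply Lemma 3 to each coordinate, with comparators $0$ and $1$. The price term in (4) is then at least
$$\sum_{e\in U}w_e(\theta_e-\bar b_e)^+-D/\sqrt\ell .$$

This pays for the rounding loss in Theorem 1. For $e\in U$, the union bound gives $z_e\le\theta_e/9+\theta_e/\lambda=\theta_e$, so
$$z_e-x^0_e\le(\theta_e-\bar b_e)^++1/\ell.$$
An element outside $U$ lies in at most one $B_k$, so it has $z_e=\bar b_e=x^0_e$. Since $D/\sqrt\ell\le\eta$, the lemma follows. ∎

**Theorem 2.** *On a normalized instance, CoreGreedy is deterministic, makes $\mathcal O_\eta(n)$ queries, and returns $S\in\mathcal I$ with $f(S)\ge\alpha\,\mathrm{OPT}-\mathcal O(\eta)$.*

**Proof.** Let $O^*$ be optimal. Different phases add disjoint sets of new elements to the core, and $w(O^*)\le1$. Hence some phase adds new elements of $O^*$ of total weight at most $\eta$. Delete those elements from $O^*$ to obtain $O$. Then $f(O)\ge\mathrm{OPT}-\eta$, and Lemma 8 applies to $O$ in every round of that phase.

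Apply Lemma 3 to each coordinate of $\tilde\theta$, and use $|\theta_e-\tilde\theta_e|\le1/q$. The average of $\langle v,\mathbf 1_O-\theta\rangle$ over the rounds is at most
$$2Cw(U)\left(\frac1{\sqrt q}+\frac1q\right)\le\frac{4D}C\le4\eta.$$
So some round finds the required set.

It remains to count queries. The values of $D,C,q,\ell$ in every phase depend only on $\eta$. Within a round, classify each element by the following data:

- its value $\theta_e$, or the fact that it is outside $U$;
- the part $A_j$ it joins in each step, if any;
- the variable it uses in Finish, if any.

There are $\mathcal O_\eta(1)$ classes, and each uniform variable is compared with $\mathcal O(q)$ thresholds. Thus $Z$ is $\mathcal O_\eta(1)$-simple, and every expectation or covariance is computed exactly with $\mathcal O_\eta(1)$ queries.

Grow examines each element at most $q$ times, and Finish examines it at most twice. By Theorem 1, each of the $\mathcal O_\eta(1)$ rounds therefore makes $\mathcal O_\eta(n)$ queries. ∎

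## 5 The SeededCoreGreedy Algorithm

On a general instance, the error in Theorem 2 is $\mathcal O(\eta W)$, and $W$ can be far larger than $\mathrm{OPT}$. We remove this dependence with one preliminary pass. It builds $d$ disjoint *seeds*, and conditioning on any of them makes $W=\mathcal O(d^3)\,\mathrm{OPT}$.

**Algorithm 5: SeededCoreGreedy$(d)$, for an integer $d\ge4$**

1. Start with empty seeds $T_1,\dots,T_d$ and empty levels $L_i$, $i\in\mathbb Z$.
2. For each $e\in\mathcal N$:
   - Choose $j$ maximizing $f(e\mid T_j)$, and put $\rho_e=f(e\mid T_j)^+$. Skip $e$ if $\rho_e=0$.
   - Let $i$ satisfy $d^i\le\rho_e<d^{i+1}$. If both $(L_{i-1}\cup L_i)+e$ and $(L_i\cup L_{i+1})+e$ are independent, add $e$ to $L_i$ and to $T_j$.
3. Let $T=\bigcup_jT_j$. Greedily find an independent $T'\subseteq T$ maximizing $\rho(T')$, and put $T'_j=T'\cap T_j$.
4. For each $j$, form an instance on $\mathcal N\setminus T_j$ with objective $f_j(S)=f(S\cup T_j)$. A set $S$ is independent in it if $S\cup T'_j\in\mathcal I$. Normalize this instance and run CoreGreedy$(d^{-4})$ to obtain $S_j$. If its value of $W$ is zero, take $S_j=\emptyset$.
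5. Return the best of the sets $S_j\cup T'_j$.

The seeds need not be independent. The next lemma shows that little is lost by making them independent, and that the recorded gains are bounded on every independent set.

**Lemma 9.** *We have:*

1. *$\rho(T\setminus T')\le2\,\mathrm{OPT}$;*
2. *$f(T_j)-f(T'_j)\le\rho(T_j\setminus T')$ for every $j$;*
3. *$\rho(I)\le4d^3\,\mathrm{OPT}$ for every $I\in\mathcal I$.*

We can now prove the main result.

**Theorem 3.** *For every $\epsilon>0$, there is a deterministic algorithm that, for any non-negative submodular function and any matroid on $n$ elements, makes $\mathcal O_\epsilon(n)$ value and independence queries and returns $S^*\in\mathcal I$ with*
$$f(S^*)\ge(0.4487-\epsilon)\,\mathrm{OPT}.$$
*In particular, ratio $0.448$ is achievable deterministically with $\mathcal O(n)$ queries.*

**Proof.** Let $W_j$ and $\mathrm{OPT}_j$ refer to instance $j$ before normalization. Submodularity gives $f_j(e\mid\emptyset)\le\rho_e$. Parts 1 and 2 of Lemma 9 give $f_j(\emptyset)\le3\,\mathrm{OPT}$. Hence $W_j\le5d^3\,\mathrm{OPT}$ by part 3, and Theorem 2 yields
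$$f_j(S_j)\ge\alpha\,\mathrm{OPT}_j-\mathcal O(1/d)\,\mathrm{OPT}.\tag{5}$$

Let $O$ be optimal. Apply Lemma 2 to $O$ and $T'$, with $Q_j=T'_j\setminus O$. It gives disjoint sets $P_j\subseteq O\setminus T'$ such that each $(O\setminus P_j)\cup T'_j$ is independent. Therefore
$$\mathrm{OPT}_j\ge f((O\setminus P_j)\cup T_j).$$

For uniformly random $j$, the set on the right misses each element of $O$ with probability at most $1/d$. It contains each other element with probability at most $1/d$. By Lemma 1,
$$\frac1d\sum_j\mathrm{OPT}_j\ge(1-2/d)\,\mathrm{OPT}.\tag{6}$$

Finally, submodularity and Lemma 9 give
$$f_j(S_j)-f(S_j\cup T'_j)\le f(T_j)-f(T'_j)\le\rho(T_j\setminus T').$$
The average of this loss over $j$ is at most $2\,\mathrm{OPT}/d$. With (5) and (6), the best output has value at least $(\alpha-\mathcal O(1/d))\,\mathrm{OPT}$.

Take $d$ to be a sufficiently large multiple of $\lceil1/\epsilon\rceil$. Steps 1–3 make $\mathcal O(dn)$ queries, and Theorem 2 bounds the rest. ∎

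**Optimality of the query bound.** Let $f(S)=|S|$, and let every element except one be a loop. Any positive ratio requires finding that element, and only independence queries on singletons reveal anything about it. So $\Omega(n)$ queries are necessary.

## 6 Conclusion and Discussion

We have shown that ratio $0.448$ is attainable deterministically, over any matroid, with the optimal order of queries. This improves both the ratio and the query bound of Han et al. [18]. It also improves the best published deterministic ratio for polynomially many queries [13].

Two questions remain. The first is whether a deterministic algorithm with linearly many queries can match the randomized ratio of [1], or the optimal one. The second is whether the dependence on $\epsilon$, here a tower of exponentials of fixed height, can be made practical.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 4

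**Part 1.** Let $K$ be a class, and let $\chi$ indicate the event $K\subseteq Z$. Then
$$f(Z)=f(Z\setminus K)+\chi\,f(K\mid Z\setminus K).$$
As functions of the underlying variables, $\chi$ is non-increasing and $f(K\mid Z\setminus K)$ is non-decreasing. Harris's inequality [19] states that such functions of independent variables have non-positive covariance.

So replacing $\chi$ by an independent indicator with the same mean does not decrease $\mathbb Ef(Z)$. The new set is still $m$-simple. Repeating this for every class gives a set of expected value $\Phi(z)$.

**Part 2.** The random sets defining $\Phi(x)$ and $\Phi(x')$ are nested. Element $e$ lies in their difference with probability $x'_e-x_e$, and adding it gains at most $w_e$. Taking $x=0$ gives the second claim.

**Part 3.** Let $F$ be the set of fractional coordinates in one class. For $S\subseteq F$, let $\varphi(S)$ be the value of $\Phi$ after replacing $x|_F$ by $\mathbf 1_S$. Then $\varphi$ is submodular. If $x'$ differs from $x$ only on $F$, then
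$$\Phi(x')=\int_0^1\varphi(\{e\in F:x'_e>t\})\,dt.$$

Order $F$ by non-increasing $x_e$, and let $\psi_e$ be the gain of $e$ under $\varphi$ with respect to its predecessors. This takes $|F|+1$ evaluations of $\Phi$. By submodularity, $\varphi(S)\ge\varphi(\emptyset)+\psi(S)$, with equality for prefixes. Integrating proves the claim when $\Delta$ is supported on one class.

In general, write $\Delta=\Delta^+-\Delta^-$ for the positive and negative parts. Submodularity of $f$, applied for each value of $\sigma$, gives
$$\Phi(x+\Delta)+\Phi(x)\ge\Phi(x+\Delta^+)+\Phi(x-\Delta^-).$$
Apply the one-class case to both terms on the right. ∎

### A.2 Proof of Lemma 5

Every recorded gain lies in $[0,w_e]$. Put
$$G=p(B_k\setminus U)+\langle p^k,\theta\rangle.$$
By (1), $G\le\sum_jw(A_j)\le D$. Also $\mathbb E\,w(R_\ell\setminus U)\le\max_{I\in\mathcal I}w(I)$. Hence $h(\emptyset)=g_{k-1}\le D$ and $h(O_k)\le2D$.

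We first show that the step gains about $G/\ell$. Call part $j$ *active* if $\tau_j<1/\ell$. If it is active, it contributes a prefix of $A_j$ in insertion order, and this prefix contains $e$ with conditional probability $\theta_e$. The gain of a prefix under $h$ is the sum of its recorded gains.

Part $j$ is the only active part with probability at least $(1-q/\ell)/\ell$. Two or more parts are active with probability at most $q^2/\ell^2$. Since $h\ge0$,
$$g_k\ge(1-q^2/\ell^2)g_{k-1}+(1-q/\ell)G/\ell.$$
Consequently,
$$\ell(g_k-g_{k-1})\ge G-D/q.\tag{7}$$

We next bound $G$ from below. Let $\kappa$ denote the final keys. By the assumption on $O$, all its elements start in the pool. For a non-core element $e$ in the pool, the inequality $\kappa_e\ge\max_jh(e\mid A_j)$ holds initially. It is preserved when the key is lowered and when the parts grow. So it holds at the end for every $e\in O\setminus U$.

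Elements are accepted, or discarded as dependent, in non-increasing order of their final keys. All other pool elements end with key $0$. Thus $B_k$ is a maximum-weight independent subset of the initial pool for $\kappa$, and $\kappa(B_k)\ge\kappa(O)$. An accepted non-core element has $\kappa_e\le p_e+w_e/q$. Therefore
$$\kappa(O\setminus U)\le p(B_k\setminus U)+1/q+\langle y^k,\mathbf 1_{B_k}-\mathbf 1_O\rangle.\tag{8}$$

If $k\le\ell_0$, every core element satisfies $h(e\mid A_j)\le p_e$ for every final part $A_j$. If $k>\ell_0$, then $O_k$ has no core element and $p^k=0$. In both cases,
$$h(O_k\cup A_j)\le h(\emptyset)+w(A_j)+\kappa(O\setminus U)+\langle p^k,\mathbf 1_O\rangle.$$

The parts are disjoint, so Lemma 1 bounds the average of the left side over $j$ from below by $(1-1/q)h(O_k)$. With (8), this gives
$$h(O_k)-h(\emptyset)\le G+\xi_k+4D/q.$$
Combine this with (7), and use $D/q\le\eta$. ∎

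### A.3 Proof of Lemma 6

On subsets of $U$ we have $0\le h\le D$. Deleting $e$ in step 1 increases $h(V)$ by more than $Cw_e$, so
$$w(U\setminus V)\le D/C\le\eta.\tag{9}$$

By submodularity, every gain $h(e\mid S)$ with $e\in V$ and $S\subseteq V$ lies in $[-Cw_e,w_e]$. Hence $a_i$, $b_i$ and $v'_e$ have absolute value at most $Cw_e$ for $e=e_i$.

The $q$ variables $\mathbf 1[\tau'_j<\pi_e]-\pi_e$ are orthogonal, and each has variance at most $1/4$. By Bessel's inequality, their squared covariances with $a_i$ sum to at most $C^2w_e^2/4$. The same holds for $b_i$. The chosen indicator therefore satisfies
$$|\mathrm{Cov}(\chi_i,a_i)|,\ |\mathrm{Cov}(\chi_i,b_i)|\le Cw_e/\sqrt q=w_e/C.\tag{10}$$

Put $H_i=X_i\cup(O\cap\{e_{i+1},e_{i+2},\dots\})$, and consider
$$\Psi_i=\hat h(H_i)+\lambda\hat h(X_i)+\big[h(Y_i)-(1+\lambda)\hat h(Y_i)\big].$$
Since $\hat h(V)=h(V)/(1+\lambda)$, we have $\Psi_0=\hat h(O\cap V)+\lambda\hat h(\emptyset)$. At the end the three sets coincide, so $\mathbb E\Psi_{|V|}=\mathbb Ef(Z)$.

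Fix $i$, and write $e=e_i$, $o=\mathbf 1_O(e)$ and $c=\theta_e(1-\theta_e)/\lambda$. If $u>\Lambda(\theta_e)$, then $e\in M_u$. Otherwise, $M_u\cap V$ consists of later elements and so lies in $Y_{i-1}-e$. Hence
$$b_i=\Lambda(\theta_e)\,h(e\mid Y_{i-1}-e).$$
As $1/\Lambda(\theta_e)=1+\lambda+c$, the bracket in $\Psi$ changes by exactly $-(1-\chi_i)c\,b_i$.

Since $X_{i-1}\subseteq H_{i-1}-e\subseteq Y_{i-1}-e$, submodularity gives
$$\hat h(H_i)-\hat h(H_{i-1})\ge-o(1-\chi_i)a_i+(1-o)\chi_ib_i.$$
Adding the three changes,
$$\Psi_i-\Psi_{i-1}\ge\big[\lambda\chi_i-o(1-\chi_i)\big]a_i+\big[(1-o)\chi_i-c(1-\chi_i)\big]b_i.$$

The choice of $\pi_e$ gives $\lambda\pi_e=\theta_e(1-\pi_e)$ and $c(1-\pi_e)=(1-\theta_e)\pi_e$. The two coefficients therefore have means $(\theta_e-o)(1-\pi_e)$ and $(\theta_e-o)\pi_e$. By (10),
$$\mathbb E[\Psi_i-\Psi_{i-1}]\ge(\theta_e-o)v'_e-4w_e/C.$$
Summing over $i$,
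$$\mathbb Ef(Z)\ge\hat h(O\cap V)+\lambda\hat h(\emptyset)-\langle v',\mathbf 1_O-\theta\rangle-4\eta.$$

Finally, (9) shows that restoring elements of $U\setminus V$ increases any value by at most $\eta$. So $\hat h(O\cap V)\ge\mathbb E\hat f((O\cap U)\cup R_\ell)-\eta$ and $\hat h(\emptyset)\ge g_\ell-\eta$. ∎

### A.4 Proof of Lemma 7

The left side has the form $\sum_S\mu(S)f(O\cup S)$ with $\mu\ge0$, where $S$ ranges over values of the sets $R_k\cup M_u$. By Lemma 1, it is at least
$$f(O)\cdot\min_{e\in\mathcal N}\mu(\{S:e\notin S\}).$$

Let $e\in U$ have $\theta_e=s$. The values of $u$ with $e\notin M_u$ have measure $\Lambda(s)$. Also $\Pr[e\notin R_k]\ge(1-s/\ell)^{\min\{k,\ell_0\}}$. Hence the weight of the sets avoiding $e$ is at least
$$\Lambda(s)\Big[(1-s/\ell)^{\ell_0}+\frac\lambda\ell\sum_{k=1}^{\ell_0}(1-1/\ell)^{\ell_0-k}(1-s/\ell)^{k-1}\Big].\tag{11}$$

An element outside $U$ lies in no $M_u$, and it lies in $R_\ell$ with probability at most $1/\ell$. Its weight is therefore at least $1-1/\ell$ times the value of (11) at $s=0$.

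Apply the AM–GM inequality to the sum in (11), and use $\lambda\ell_0/\ell=1/8$. The bracket is at least $N(s)-\mathcal O(1/\ell)$, where
$$N(s)=\exp(-s/9)+\tfrac18\exp(-(1+s)/18).$$
Since $f(O)\le1$ and $1/\ell\le\eta$, it remains to prove $N(s)\ge\alpha/\Lambda(s)$ on $[0,1]$.

For $0\le t\le1/9$, we have $\exp(-t)\ge1-t+t^2/2-t^3/6\ge1-t+0.48t^2$. This gives
$$N(s)\ge1.11824-0.11769\,s+0.00611\,s^2.$$
On the other hand,
$$\frac\alpha{\Lambda(s)}=0.4487\Big(\frac{17}8+\frac89s(1-s)\Big)\le0.95349+0.39885\,s(1-s).$$
The difference is at least $0.16475-0.51654\,s+0.40496\,s^2$. This quadratic is positive, because
$$0.51654^2<0.26682<0.26686<4\cdot0.16475\cdot0.40496.$$
∎

### A.5 Proof of Lemma 9

By submodularity, $f(S\mid\emptyset)\ge\rho(S)$ for every $S\subseteq T_j$, with equality for $S=T_j$. This proves part 2. It also gives
$$\rho(T')\le\sum_jf(T'_j)\le d\,\mathrm{OPT}.$$

The acceptance rule keeps every $L_i\cup L_{i+1}$ independent. Write $L_{\ge i}=\bigcup_{k\ge i}L_k$. The greedy set $T'$ contains a base of $L_{\ge i}$, so $|T'\cap L_{\ge i}|\ge|L_i|+|L_{i+1}|$. Therefore $|L_i\setminus T'|\le|L_{\ge i+2}|$, and
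$$\rho(T\setminus T')\le\sum_id^{i+1}|L_{\ge i+2}|=\sum_k\frac{d^k|L_k|}{d-1}\le\frac{\rho(T)}{d-1}.$$
Rearranging gives $\rho(T\setminus T')\le\rho(T')/(d-2)\le2\,\mathrm{OPT}$. This is part 1, and it implies $\rho(T)\le2d\,\mathrm{OPT}$.

Finally, every element with $d^i\le\rho_e<d^{i+1}$, whether accepted or rejected, is spanned by $L_{i-1}\cup L_i\cup L_{i+1}$. So an independent set $I$ contains at most $|L_{i-1}|+|L_i|+|L_{i+1}|$ such elements. Hence
$$\rho(I)\le\sum_id^{i+1}\big(|L_{i-1}|+|L_i|+|L_{i+1}|\big)\le(d^2+d+1)\rho(T)\le4d^3\,\mathrm{OPT},$$
which is part 3. ∎
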